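# Stability at No Cost: Optimal Ranking of Three or More Strategic Publishers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the search game of Madmon, Pipano, Reinman and Tennenholtz, in which $n$ publishers trade exposure against fidelity to their initial documents. Their linear ranking function makes all better response dynamics converge, but it shows even a perfect document with probability at most $2/n$. We prove that this sacrifice is unnecessary for every $n\ge3$. For any $\delta>0$, we give an oblivious ranking function that induces an exact potential game. In all of its equilibria, users' welfare falls short of the best initial relevance by at most $\delta$, and publishers' welfare is within $\delta$ of its maximum. We also consider benchmarks that account for document improvement, and find the exact optimal loss against them. Ranking functions that merely have equilibria do no better than ours. The construction reads one bit from each document. Both this extra information and the third publisher are necessary: without either, a constant loss is unavoidable.

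## 1 Introduction

A search engine that allocates exposure also determines how publishers edit their documents. Its designer would like the editing to stop, and would like users to see good content once it does.

Madmon et al. [1] exhibit a tension between these goals. The **probability ranking principle (PRP)** [9] always shows the most relevant document, but the resulting game may have no pure equilibrium. Softmax ranking admits improvement cycles. Their main positive result (Theorem 3 and Corollary 1 of [1]) is that **linear ranking functions** induce exact potential games, so that all $\varepsilon$-better response dynamics converge. However, the slope of a linear ranking is at most $1/n$. Its equilibrium can therefore lose $1-2/n$ of the available relevance, on a scale from 0 to 1.

We keep the convergence guarantee and make the worst-case welfare guarantee optimal. In our **sole-claimant ranking functions**, each document carries a flag that its publisher can raise or lower by an arbitrarily small edit. A lone flagged publisher receives exposure according to a fixed increasing schedule. When several flags are raised, the weakest flagged publisher prefers to withdraw. We prove the following.

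- For $n\ge3$, the loss relative to the best initial document can be made arbitrarily small, and so can the publishers' total cost (Corollary 1).
- Let $W_\alpha$ be the largest attainable value of relevance minus $1/\alpha$ times the editing cost, where $0<\alpha\le1$. The optimal worst-case loss against $W_\alpha$ is exactly $\alpha/4$ for $n\ge4$, and we also determine it for $n=3$. The optimum is the same whether we require convergence of all dynamics or only existence of approximate equilibria (Theorems 1 and 3).
- For $n=2$, the optimal loss of a stable ranking relative to the best initial document is $1/8$, and linear ranking attains it. For every $n$, a stable ranking that sees only relevance scores loses at least $1/10$ (Theorem 4).

**Paper organization.** §2 discusses earlier work, and §3 and §4 set up the game. §5 constructs the ranking functions, §6 proves the lower bounds, and §7 concludes. The appendices contain a continuous version of the construction and the proofs of two auxiliary lemmas.

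## 2 Related Work

Several papers continue the study begun in [1]. Proportional rankings with concave activation make no-regret dynamics converge on average [2]. Dekel et al. [3] study generative search, where the only mechanisms they prove stable are linear. Reinman et al. [4] study stability under result diversification.

The closest construction is the Shapley mediator of Ben-Porat and Tennenholtz [5]. It draws a random threshold and shows a uniformly random document above it, or nothing if there is none. Yao et al. [6] generalize it to backward rewarding mechanisms. Both induce potential games, and we borrow the random threshold from them. Both depend only on scores. The barrier in Theorem 4(ii) covers every stable exposure rule of that kind, even one that may withhold exposure. Ben-Porat and Tennenholtz also prove that their fairness axioms are incompatible with stability when something must always be shown. Our rankings always show something, and give up those axioms.

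Other ingredients also have precedents. Our potential is an average of Rosenthal potentials [8]. Rewarding an agent only when she is alone appears in models of collective search [12, 13]. Choosing a winner through the messages of agents who do not win is familiar from Nash implementation [10] and impartial selection [11]. Our lower bound combines Maskin's monotonicity argument [10] with Carroll's device of adding one action to an agent's technology [14]. To our knowledge, the sole-claimant rule and its optimal guarantees are new.

## 3 Preliminaries

Consider a game with players $N=\{1,\dots,n\}$ and bounded utilities $u_i$. An **$\varepsilon$-better response** is a unilateral deviation that gains more than $\varepsilon$. A profile that admits none is an **$\varepsilon$-PNE**, and a **PNE** is a 0-PNE. An **$\varepsilon$-better response dynamics** starts anywhere and makes arbitrary $\varepsilon$-better responses, one at a time. It **converges** if it reaches an $\varepsilon$-PNE.

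A function $\phi$ is an **exact potential** if every unilateral deviation changes $\phi$ and the deviator's utility equally [7]. In that case, for $\varepsilon>0$, a dynamics starting at $x$ makes at most $(\sup\phi-\phi(x))/\varepsilon$ moves. Every maximizer of $\phi$ is a PNE. We write $H_m=1+\frac12+\dots+\frac1m$.

## 4 The Model

We use the publishers' game of [1]. Documents are points of $[0,1]^k$, with $k\ge1$. Distance is measured by a continuous semi-metric $d\le1$, that is, a symmetric nonnegative function vanishing exactly on the diagonal. A game specifies $d$, an information need $x^*$, initial documents $x_0^i$, and a cost factor $\lambda>0$. The **score** (relevance) of a document $y$ and its **cost** to publisher $i$ are
$$q(y)=1-d(y,x^*),\qquad c_i(y)=\lambda\, d(y,x_0^i).$$

A **ranking function** $r$ maps the published documents and their scores to a probability distribution over the publishers. It sees neither initial documents nor costs. Unless stated otherwise it is **oblivious**: permuting the publishers permutes the output. Utilities, users' welfare and publishers' welfare are
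$$u_i(x)=r_i(x)-c_i(x_i),\qquad \mathcal V(x)=\sum_i r_i(x)q(x_i),\qquad \mathcal U(x)=1-\sum_i c_i(x_i).$$

**Definition 1.** A ranking function is **stable** if, in every game and for every $\varepsilon>0$, all $\varepsilon$-better response dynamics converge.

We compare users' welfare with the benchmarks
$$W_0=\max_i q(x_0^i),\qquad W_\alpha=\max_{i,y}\Big(q(y)-\frac{c_i(y)}{\alpha}\Big)\quad(0<\alpha\le1).$$
Here $W_0$ is what the PRP would deliver if nobody edited. The benchmark $W_\alpha\ge W_0$ is the largest value of $\mathcal V+(\mathcal U-1)/\alpha$ available to a planner who controls both documents and exposure. In particular, $1+W_1$ is the first-best total welfare.

**Definition 2.** The **loss** of $r$ against $W_\alpha$ is
$$\operatorname{loss}_\alpha(r)=\inf_{\varepsilon>0}\ \sup\big(W_\alpha-\mathcal V(x)\big),$$
where the supremum ranges over all games (with $n$ and $k$ fixed) and all their $\varepsilon$-PNE $x$.

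**Example 1 (Running example).** Let $d(y,z)=\|y-z\|^2/k$ and $x^*=x_0^1=\vec0$, and let all other initial documents be $\vec1$. Then $W_0=1$. The steepest linear ranking is
$$\hat r_i=\frac1n+\frac1n\Big(q(x_i)-\frac1{n-1}\sum_{j\ne i}q(x_j)\Big).$$
By Lemma 3 of [1], its unique PNE is $x_i=(x^*+\lambda n x_0^i)/(1+\lambda n)$. Publisher 1 receives at most $2/n$, and every other score is at most $2/(1+\lambda n)$. For $n=100$ and $\lambda=1$ this gives $\mathcal V<0.04$. Letting $\lambda\to\infty$ shows that $\operatorname{loss}_0(\hat r)\ge1-2/n$.

## 5 Ranking Functions and Learning Dynamics

Throughout this section $n\ge3$. We first analyze a **flagged game**, in which each publisher chooses a document and a costless bit, her flag. We then encode the flag in the document, which returns us to the model of §4.

### 5.1 The Sole-Claimant Ranking Functions

Fix $\gamma\in(0,1)$ and a continuous nondecreasing **schedule** $F:[0,1]\to[1/n,1]$ with $F(1)=1$. Let $\nu$ be the probability measure on $[0,1]$ defined by
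$$F(q)=\tfrac1n+\big(1-\tfrac1n\big)\,\nu([0,q]).$$
Its only possible atom is at 0.

**Definition 3.** The **sole-claimant rule** $R$ selects a publisher as follows.

1. With probability $1-\gamma$, draw $t\sim\nu$. The *claimants* are the flagged publishers with score at least $t$. If there is exactly one claimant, select her. Otherwise, select a uniformly random non-claimant.
2. With probability $\gamma$, select a uniformly random unflagged publisher.

If the set to be drawn from is empty, draw uniformly from $N$.

A lone flagged publisher with score $q$ receives $(1-\gamma)F(q)$. The exposure of an unflagged publisher does not depend on her own document.

Let $a_m$ be the change in a publisher's selection probability in branch 1 when she joins $m$ other claimants. Let $b_m$ be the change in branch 2 when she joins $m$ other flagged publishers. Then
$$b_m=-\frac1{n-m}\quad(0\le m\le n-2),\qquad b_{n-1}=\frac1n-1,$$
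$$a_0=1-\frac1n,\qquad a_1=0,\qquad a_m=b_m\quad(m\ge2).$$
The identity $a_1=0$ drives the construction. A publisher who faces one claimant receives nothing whether or not she also claims. This needs a third publisher, who absorbs the exposure after a collision.

Suppose a publisher has $m$ flagged rivals, of whom $m(t)$ have score at least $t$. Relative to being unflagged, publishing a flagged document of score $q$ changes her exposure by
$$\pi(q)=(1-\gamma)\int_{[0,q]}a_{m(t)}\,d\nu(t)+\gamma b_m. \tag{1}$$

**Lemma 1.** *The flagged game has an exact potential $\Phi-\sum_i c_i(x_i)$, where $\sup\Phi-\inf\Phi\le H_{n-1}$.*

*Proof.* Put $P(j)=\sum_{m<j}a_m$ and $Q(j)=\sum_{m<j}b_m$. Let $S$ be the set of flagged publishers and $C_t$ the set of claimants at threshold $t$. Define
$$\Phi=(1-\gamma)\int P(|C_t|)\,d\nu(t)+\gamma Q(|S|).$$
An unflagged publisher's document affects neither $\Phi$ nor her exposure. Switching to a flagged document of score $q$ changes both by (1). Any unilateral deviation can be routed through an unflagged action, so the potential identity follows.

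The function $Q$ is decreasing, with oscillation $\sum_m|b_m|=H_{n-1}$. The function $P$ first rises by $1-1/n$ and then falls by $\sum_{m\ge2}|b_m|$. Its oscillation is therefore at most $H_{n-1}$ as well. ∎

The next lemma describes all equilibria, including those that do not maximize the potential.

**Lemma 2.** *In every $\varepsilon$-PNE of the flagged game with $\varepsilon<\gamma/n$, at most one publisher is flagged. Let $f=F(q(x_w))$ if publisher $w$ is flagged, and $f=1/n$ if nobody is. Then*
$$f\ge F(q(y))-c_i(y)-2\gamma\qquad\text{for all }i\text{ and }y. \tag{2}$$
*Moreover, every unflagged publisher has cost at most $\varepsilon$, and a flagged publisher $w$ has cost at most $|F(q(x_w))-F(q(x_0^w))|+\varepsilon$.*

*Proof.* Suppose at least two publishers are flagged, and take one of lowest score $q$ among them. For her, $m(t)\ge1$ for all $t\le q$, so the integrand in (1) is nonpositive. Also $b_m\le-1/n$. Lowering her flag thus gains at least $\gamma/n>\varepsilon$, a contradiction.

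Let $i$ be unflagged, and consider her deviation to a flagged document $y$. Since $a_1=0$, the integral in (1) equals $\max\{F(q(y))-f,0\}$. She has at most one flagged rival, so $b_m\ge-1/2$. Her current cost is nonnegative, and hence
$$(1-\gamma)\big(F(q(y))-f\big)-\gamma/2-c_i(y)\le\varepsilon.$$
For a flagged publisher $w$, moving to $y$ and keeping the flag gives the same inequality without the term $\gamma/2$. In both cases,
$$F(q(y))-f-c_i(y)\le\varepsilon+\gamma/2+\gamma\le2\gamma,$$
which is (2).

The cost bounds follow by letting each publisher return to her initial document without changing her flag. ∎

### 5.2 Stability and Welfare in the Publishers' Game

Define
$$L_n(\alpha)=\max\Big\{\frac\alpha4,\ 1-\frac{n-1}{n\alpha}\Big\}.$$
This equals $\alpha/4$ if $\alpha\le1-1/n$. It also equals $\alpha/4$ for all $\alpha\le1$ when $n\ge4$, because $\alpha^2-4\alpha+3\ge0$.

**Theorem 1.** *Let $n\ge3$ and $\alpha,\delta\in(0,1]$. There is an oblivious ranking function under which every publishers' game has the following properties.*

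*(a) It is an exact potential game. For every $\varepsilon>0$, every $\varepsilon$-better response dynamics converges. If it starts at the initial documents, it makes at most $H_{n-1}/\varepsilon$ moves.*

*(b) If $\varepsilon<\alpha\delta/(3n)$, every $\varepsilon$-PNE $x$ satisfies*
$$\mathcal V(x)\ge W_\alpha-L_n(\alpha)-\delta,\qquad \mathcal U(x)\ge1-\alpha-\delta.$$

*Proof.* Use the sole-claimant rule with
$$F(q)=\max\{1/n,\ 1-\alpha(1-q)\},\qquad \gamma=\alpha\delta/3.$$

We first prove (b) for the flagged game. Since $F(q)\ge1-\alpha+\alpha q$, maximizing (2) over $i$ and $y$ gives
$$f\ge1-\alpha+\alpha W_\alpha-2\gamma. \tag{3}$$
If $f=1/n$, then (3) gives $W_\alpha\le1-\frac{n-1}{n\alpha}+2\gamma/\alpha$. The bound on users' welfare then follows from $\mathcal V\ge0$.

Otherwise some publisher $w$ is flagged, and her score $q_w$ satisfies $f=1-\alpha(1-q_w)$. Now (3) gives $q_w\ge W_\alpha-2\gamma/\alpha$. Whenever $w$ is flagged we have
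$$\mathcal V\ge(1-\gamma)q_wF(q_w)\ge q_w-\alpha q_w(1-q_w)-\gamma\ge q_w-\frac\alpha4-\gamma. \tag{4}$$
Hence $\mathcal V\ge W_\alpha-\alpha/4-3\gamma/\alpha=W_\alpha-\alpha/4-\delta$.

The schedule $F$ is $\alpha$-Lipschitz. By Lemma 2, the total cost is therefore at most $\alpha+n\varepsilon\le\alpha+\delta$.

It remains to remove the separate bit. Fix a map $\beta:[0,1]^k\to\{0,1\}$ both of whose level sets are dense. For example, let $\beta(y)=1$ exactly when the first coordinate of $y$ is rational. Let $r$ be the rule $R$ applied with flags $\beta(x_i)$. This is an oblivious ranking function. The resulting game is the flagged game restricted to the actions $(y,\beta(y))$, so Lemma 1 applies. Costs vanish at the initial documents, and (a) follows.

For a fixed flag, a publisher's utility is continuous in her document, by (1) and the continuity of $F$ and $d$. By density, the utility of any deviation in the flagged game is a limit of utilities of deviations in the publishers' game. Every $\varepsilon$-PNE of the publishers' game is thus an $\varepsilon$-PNE of the flagged game, which proves (b). ∎

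Taking a shallow schedule recovers the outcome that the PRP would produce with non-strategic publishers.

**Corollary 1.** *For every $n\ge3$ and $\delta\in(0,1]$, there is a stable oblivious ranking function such that, in every game, every $\varepsilon$-PNE $x$ with $\varepsilon<\delta^2/(12n)$ satisfies*
$$\mathcal V(x)\ge\max_i q(x_0^i)-\delta,\qquad \mathcal V(x)\ge\max_i q(x_i)-\delta,\qquad \mathcal U(x)\ge1-\delta.$$

*Proof.* Apply Theorem 1 with both parameters equal to $\delta/2$. Then $\mathcal V\ge W_\alpha-5\delta/8$ and $\mathcal U\ge1-\delta$, which gives the first and third claims. An unflagged publisher has cost at most $\varepsilon$, so her score is at most $W_\alpha+\varepsilon/\alpha\le W_\alpha+\delta/18$. The score of a flagged publisher is bounded through (4). This gives the second claim. ∎

**Example 2.** Return to Example 1 with $n=100$ and $\lambda=1$, where linear ranking gave $\mathcal V<0.04$. Under Corollary 1 with $\delta=0.01$, every dynamics with small enough $\varepsilon$ ends with $\mathcal V\ge0.99$ and $\mathcal U\ge0.99$.

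The ranking function of Theorem 1 serves all $d$ and $\lambda$ at once. It is discontinuous, so we have only claimed approximate equilibria. If the designer knows $d$ and an upper bound on $\lambda$, continuity and exact equilibria are also available.

**Theorem 2.** *Fix $n\ge3$, $\alpha,\delta\in(0,1]$, a semi-metric $d$, and $\Lambda>0$. There are a continuous oblivious ranking function and $\varepsilon_0>0$ with the following properties. Every game with this $d$ and with $\lambda\le\Lambda$ is an exact potential game and has a PNE. Every $\varepsilon$-PNE with $0\le\varepsilon\le\varepsilon_0$ satisfies the bounds of Theorem 1(b) with $2\delta$ in place of $\delta$.*

The proof is in Appendix A.

## 6 Optimality Results

### 6.1 Comparison with Arbitrary Ranking Functions

We now show that giving up convergence, and even obliviousness, does not improve the guarantee. We use the following auxiliary lemma, proved in Appendix B.

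**Lemma 3.** *Let $d$ be a continuous semi-metric. Let $\{y_j,z_j\}$ be finitely many distinct pairs of distinct documents, and let $0<s_j\le d(y_j,z_j)$. Let $E$ be a finite set of documents that occur in none of the pairs. There is a continuous semi-metric $d'\le d$ such that:*

- *$d'(y_j,z_j)=s_j$ for all $j$;*
- *$d'(\cdot,e)=d(\cdot,e)$ for all $e\in E$;*
- *$d'\ge\min_j s_j$ wherever $d'\ne d$.*

If $x^*\in E$, replacing $d$ by $d'$ changes no score, and hence no exposure.

**Theorem 3.** *Let $n\ge2$ and $\alpha\in(0,1]$. Let $r$ be any ranking function, not necessarily oblivious or stable, under which every game has an $\varepsilon$-PNE for every $\varepsilon>0$. Then $\operatorname{loss}_\alpha(r)\ge L_n(\alpha)$.*

*Consequently, for $n\ge3$, the infimum of $\operatorname{loss}_\alpha$ equals $L_n(\alpha)$ both over all such ranking functions and over the stable oblivious ones.*

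*Proof.* Fix $\varepsilon>0$, $\eta\in(0,1/10)$ and $\sigma\in\{0,1/2\}$. Let $x^*=\vec0$ and $d(y,z)=\|y-z\|/\sqrt k$. Choose distinct initial documents, different from $x^*$, whose scores are within $\eta/2$ of $(\sigma,0,\dots,0)$.

Let $x$ be an $\varepsilon$-PNE. Returning to the initial document yields nonnegative utility, so $\lambda d(x_i,x_0^i)\le1+\varepsilon$. Take $\lambda\ge10$ large enough that the $x_i$ must be distinct, differ from $x^*$, and have scores within $\eta$ of $(\sigma,0,\dots,0)$.

Let $G$ be the game in which the initial documents are replaced by the $x_i$. The profile $x$ is an $\varepsilon$-PNE of $G$. Indeed, for every deviation $y$, the triangle inequality gives
$$r_i(y,x_{-i})-\lambda d(y,x_i)\le r_i(y,x_{-i})-\lambda d(y,x_0^i)+\lambda d(x_i,x_0^i)\le r_i(x)+\varepsilon.$$

Next fix a publisher $i$, and write $u=r_i(x)$. Choose $z\ne x^*$ with $q(z)\ge1-\eta$. Then $\lambda d(z,x_i)\ge10(1/2-2\eta)\ge3$. Use Lemma 3 to lower the cost of moving from $x_i$ to $z$ to $1-u+\eta$, taking $E=\{x^*\}\cup\{x_j:j\ne i\}$. Call the resulting game $G_i$.

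Scores and the other publishers' costs are unchanged. Any deviation of $i$ whose cost has changed still costs at least $1-u+\eta$, and so yields less than $u$. Thus $x$ is an $\varepsilon$-PNE of $G_i$, while in $G_i$
$$W_\alpha\ge1-\frac{1-u}{\alpha}-\frac{2\eta}\alpha. \tag{5}$$

Take $\sigma=1/2$ and $i=1$. Then $\mathcal V(x)\le u/2+\eta$. Up to an error of $3\eta/\alpha$, the gap $W_\alpha-\mathcal V(x)$ is at least
$$\frac{1-u}2\ \text{ in }G,\qquad\qquad 1-\frac{1-u}\alpha-\frac u2\ \text{ in }G_1.$$
The first expression decreases in $u$ and the second increases. Both equal $\alpha/4$ at $u=1-\alpha/2$, so one of them is at least $\alpha/4$.

Now take $\sigma=0$. Then $\mathcal V(x)\le\eta$, and some publisher $i$ has $u\ge1/n$. By (5), the gap in $G_i$ is at least $1-\frac{n-1}{n\alpha}-3\eta/\alpha$.

Letting $\eta\to0$ proves the lower bound. The last assertion follows from Theorem 1. ∎

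### 6.2 Two Publishers and Score-Based Ranking Functions

A ranking function is **score-based** if it depends on the documents only through their scores. The PRP, softmax and linear rankings are all score-based.

**Theorem 4.**

*(i) For $n=2$, the minimum of $\operatorname{loss}_0$ over stable oblivious ranking functions is $1/8$. The linear ranking with slope $1/2$ attains it.*

*(ii) For every $n\ge2$, every stable score-based ranking function has $\operatorname{loss}_0\ge1/10$. This remains true if it may withhold part of the exposure.*

*Proof.* Fix $d$, $x^*$ and the documents of publishers $3,\dots,n$. For documents $y_1\ne y_1'$ and $y_2\ne y_2'$, all different from $x^*$, put
$$\Delta_i=r_i(y_1',y_2')-r_i(y_1,y_2')-r_i(y_1',y_2)+r_i(y_1,y_2).$$
We use the following matching-pennies argument, proved in Appendix B.

**Lemma 4.** *If $r$ is stable, then $\Delta_1\Delta_2\ge0$.*

(i) Let $x^*=\vec0$ and $d(y,z)=\|y-z\|/\sqrt k$. With two publishers $\Delta_2=-\Delta_1$, so Lemma 4 forces $\Delta_1=0$. Obliviousness gives $r_1(y,y)=1/2$. Fix $o\ne x^*$ and set $\psi(y)=r_1(y,o)-1/2$. It follows that
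$$r_1(y,z)=\tfrac12+\psi(y)-\psi(z)\qquad(y,z\ne x^*).$$
In particular, $\psi$ has oscillation at most $1/2$.

Fix small $\varepsilon,\eta>0$. Take documents $A,B,C$ with scores $1-\eta$, $1/2$, $0$, and let $\lambda>2/\eta$. For $D\in\{A,B,C\}$, choose $y_D\ne x^*$ that maximizes $\psi(y)-\lambda d(y,D)$ to within $\varepsilon$. Its score is within $\eta$ of the score of $D$.

Moving to $x^*$ costs more than 2. Hence $(y_A,y_B)$ is an $\varepsilon$-PNE for the initial documents $(A,B)$, and $(y_B,y_C)$ is one for $(B,C)$. One of $\psi(y_A)-\psi(y_B)$ and $\psi(y_B)-\psi(y_C)$ is at most $1/4$. In that game the worse document receives exposure at least $1/4$, so $W_0-\mathcal V\ge1/8-O(\eta)$.

Conversely, the linear ranking with slope $1/2$ is stable [1]. If the two scores differ by $g$, it gives
$$\mathcal V=\max_i q(x_i)-\tfrac12g(1-g)\ge\max_i q(x_i)-\tfrac18.$$
In an $\varepsilon$-PNE we have $q(x_i)\ge q(x_0^i)-2\varepsilon$, since otherwise returning to $x_0^i$ would gain more than $\varepsilon$. Its loss is therefore at most $1/8$.

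(ii) Let $x^*=\vec0$ and $d(y,z)=\chi(\|y-z\|/\sqrt k)$. Here $\chi:[0,1]\to[0,1]$ is continuous and nondecreasing, vanishes only at 0, and equals $s$ on a neighborhood of each $s\in\{0.1,0.4,0.7,1\}$.

Take any scores $\sigma_i\in\{0,0.3,0.6,0.9\}$ and let $x_0^i=(1-\sigma_i)\vec1$. Documents near $x_0^i$ have score $\sigma_i$. For large $\lambda$, all other documents cost publisher $i$ more than 1. Since $r$ is score-based, the initial profile is a PNE.

Give publishers $3,\dots,n$ score 0. Give publisher 1 score $0.3$ or $0.9$, and publisher 2 score $0$ or $0.6$. In each of these four profiles, the leader is ahead by at least $0.3$. If $\operatorname{loss}_0(r)<1/10$, she receives more than $2/3$, and everyone else receives less than $1/3$. Let primes denote the higher scores. Then
$$\Delta_1>\tfrac23-\tfrac13-1+\tfrac23=0,\qquad \Delta_2<\tfrac13-\tfrac23-0+\tfrac13=0.$$
This contradicts Lemma 4. The argument uses only $r_i\ge0$ and $\sum_i r_i\le1$. ∎

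## 7 Discussion

With three or more publishers, convergence of all better response dynamics costs nothing in worst-case users' welfare against the benchmarks $W_\alpha$. The conflict between stability and relevance is real for two publishers and for score-based rankings. One bit per document removes it in the remaining cases. The slope $\alpha$ sets the trade-off between encouraging edits and preserving initial content, and it need not shrink with $n$.

**Solution concept and stability guarantee.** The guarantees hold for every order of moves, every starting profile, and every sufficiently accurate pure equilibrium. They do not rely on reaching a maximizer of the potential. A platform could collect the flag as a metadata field; the encodings above show that the model of [1] needs no extension.

**Limitations and future work.** Our optimality is in the worst case. On particular instances, such as identical initial documents, linear ranking can give users more than the ranking of Corollary 1. We also lose the dominant strategies that linear ranking provides for strictly biconvex $d$. The incentive to lower a redundant flag can be as small as order $\gamma/n$, so a spiteful publisher could disrupt the outcome cheaply. We have not run simulations.

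The lower bounds use general semi-metrics that the designer does not know. The optimal loss against $W_\alpha$ for a known convex geometry, such as squared Euclidean distance, remains open.

## A A Continuous Sole-Claimant Ranking Function

*Proof of Theorem 2.* Take $R$ and $\gamma$ from the proof of Theorem 1. Let $\kappa\in(0,1)$, and let $M$ be a positive integer. Writing $y^{(1)}$ for the first coordinate of $y$, define
$$p(y)=\cos^2(\pi My^{(1)}/2),\qquad z(y)=p(y)(1-p(y)).$$
Flag each publisher independently with probability $p(x_i)$, and put
$$r_i(x)=(1-\kappa)\,\mathbb E[R_i]+\frac\kappa n\Big(1-z(x_i)+\frac1{n-1}\sum_{j\ne i}z(x_j)\Big).$$
The second term is the linear ranking of [1] applied to the values $z(x_i)$. It penalizes fractional flags.

For fixed flags, $R$ and $\Phi$ are continuous in the scores, because $\nu$ has bounded density on $(0,1]$. So $r$ is a continuous oblivious ranking function. By Lemma 1, $R_i-\Phi$ does not depend on publisher $i$'s document or flag. Hence
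$$(1-\kappa)\,\mathbb E[\Phi]-\frac\kappa n\sum_i z(x_i)-\sum_i c_i(x_i)$$
is an exact potential. It is continuous on a compact set, so a PNE exists.

For every document $y$ and bit $b$, there is a document $y^b$ with $p(y^b)=b$ and $\|y^b-y\|\le1/M$. By uniform continuity of $d$, replacing $y$ by $y^b$ with all flags held fixed changes $R_i$ and $c_i$ by at most $\tau$ in total. Here $\tau\to0$ as $M\to\infty$, uniformly over the games considered.

Let $x$ be an $\varepsilon$-PNE. The value $\mathbb E[R_i]$ is a convex combination of its values with $i$'s flag fixed to 0 and to 1. Moving to $x_i^b$ for the better bit $b$ gains at least $\kappa z(x_i)/n-\tau$. Therefore
$$z(x_i)\le n(\varepsilon+\tau)/\kappa.$$

Let $\beta_i$ be a bit nearest to $p(x_i)$. Since $\min\{p,1-p\}\le2p(1-p)$, the random flags differ from $\beta=(\beta_i)_i$ with probability at most
$$\zeta=2n^2(\varepsilon+\tau)/\kappa.$$
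Thus $r(x)$ is within total variation distance $\kappa+\zeta$ of $R(x,\beta)$. The same holds after any publisher deviates to a document $y^b$, with her bit replaced by $b$. It follows that $(x,\beta)$ is an $\varepsilon'$-PNE of the flagged game, where
$$\varepsilon'=\varepsilon+\tau+2(\kappa+\zeta).$$
The two profiles have the same publishers' welfare, and their users' welfare differs by at most $\kappa+\zeta$.

Choose $\kappa$ small, then $M$ large and $\varepsilon_0$ small, so that $\varepsilon'<\gamma/n$ for all $\varepsilon\le\varepsilon_0$. Then $\kappa+\zeta\le\delta$ as well. The bounds for the flagged game in the proof of Theorem 1 now give the result. ∎

## B Proofs of the Auxiliary Lemmas

*Proof of Lemma 3.* Let $\rho_j(y,z)$ be the Euclidean distance in $\mathbb R^{2k}$ from $(y,z)$ to the set $\{(y_j,z_j),(z_j,y_j)\}$. For $K>0$, define
$$d'(y,z)=\min\Big\{d(y,z),\ \min_j\big(s_j+K\rho_j(y,z)\big)\Big\}.$$
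This function is continuous and symmetric, vanishes exactly on the diagonal, and has the third property. The values $\rho_j(y,e)$ for $e\in E$, and $\rho_j(y_l,z_l)$ for $l\ne j$, are bounded below by a positive constant. A large $K$ therefore gives the first two properties. ∎

*Proof of Lemma 4.* Suppose $\Delta_1\Delta_2<0$. Exchanging $y_1$ and $y_1'$ if necessary, assume $\Delta_1>0>\Delta_2$.

For $i\in\{1,2\}$, consider publisher $i$'s exposure gain from switching from $y_i$ to $y_i'$. It takes two values, one for each document of the other publisher, and they differ by $\Delta_i$. Let $\theta_i\in(-1,1)$ be their midpoint.

Give publishers 1 and 2 distinct initial documents outside $\{x^*,y_1,y_1',y_2,y_2'\}$. Choose $\lambda$ so large that $y_i$ and $y_i'$ each cost publisher $i$ more than 3. By Lemma 3 with $E=\{x^*\}$, we can lower these costs to
$$c_i(y_i)=2,\qquad c_i(y_i')=2+\theta_i$$
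without changing any score. In the cycle
$$(y_1,y_2)\to(y_1,y_2')\to(y_1',y_2')\to(y_1',y_2)\to(y_1,y_2),$$
each move by publisher $i$ gains exactly $|\Delta_i|/2$. For $0<\varepsilon<\min_i|\Delta_i|/2$, repeating the cycle gives an $\varepsilon$-better response dynamics that never converges. ∎
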